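# The Depth Barrier of GIST: Tree Counts Determine the Round Complexity of Subnetwork Training

Claude

*Autonomous unpublished manuscript*

## Abstract

`GIST` trains a wide graph convolutional network by splitting every hidden layer among $m$ workers, which train separately and synchronize in rounds. Its existing theory covers one hidden layer. We determine the number of rounds at every depth, for ReLU networks with standard Gaussian initialization in the kernel regime. The answer is $\Theta(m^{k-1})$, where $k$ is the least size of trees whose weighted homomorphism counts span the labels. The lower bound holds for every partition schedule that ignores the weights and for any number of local steps. Under the assumptions of the original analysis, and with enough labelled nodes, $k$ equals the number $H$ of hidden layers for almost all labels. On some graphs $k=2^H-1$. The cost of splitting a network is therefore exponential in its depth, and can be doubly exponential. We also remove the barrier. With a block-diagonal initialization and rescaled updates, each round reproduces the corresponding steps of full training, at any depth and for any $m$.

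## 1 Introduction

Graph convolutional networks (GCNs) alternate neighborhood aggregation with learned nonlinear maps (Kipf & Welling, 2017). Node sampling lets them handle large graphs, but it does not help when the weights themselves exceed the memory of one device.

Wolfe et al. (2021) proposed `GIST` for this situation. Each worker trains a narrow slice of the network, and the slices are redrawn after every synchronization. For one hidden layer, they give a linear convergence rate up to an error neighborhood. The method is meant for arbitrary depth, and its largest savings occur there: a worker holds only a fraction $m^{-2}$ of each hidden-to-hidden matrix.

These savings are measured per round, so their value depends on how many rounds are needed. Each hidden-to-hidden weight is updated about once in $m$ rounds, which suggests a slowdown of at most $m$. *Does a deep network learn at the rate at which its weights are visited?*

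**This paper.** It does not. The tangent kernel of a GCN is a sum over trees of neurons, and a worker can train a tree only if it holds all of its neurons. Our contributions are as follows.

- We identify the limit of `GIST` at every depth, with all layers trained. The approximation holds at widths polynomial in the numbers of workers, rounds and local steps.
- We prove matching bounds of order $m^{k-1}$ on the number of rounds. The lower bound has no hidden constants, and uniformly random partitions attain its order.
- We show that $k=H$ generically, and construct graphs with $k=2^H-1$.
- We give a variant whose convergence rate equals that of full training.

## 2 What does a deep network learn from its slices?

**Architecture.** Let $A\in\mathbb R^{n\times n}$ be the aggregation matrix of a graph and $X\in\mathbb R^{n\times d}$ its features. Labels $y\in\mathbb R^V$ are given on a set $V$ of nodes. The network has $H$ hidden layers of width $N$, hence $L=H+1$ layers, and activation $\sigma(u)=\sqrt2\max(u,0)$. Its parameters $\theta=(W_1,\dots,W_H,a)$ start at $\theta_0$, whose entries are independent $\mathcal N(0,1)$. Taking $A=I$ gives a multilayer perceptron.

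### 2.1 `subGCNs`: Slices of a Deep Network

A sub-GCN of density $p$ is a tuple $S=(S_1,\dots,S_H)$ of subsets of $[N]$, each of size $pN$. With $D_\ell$ the diagonal indicator matrix of $S_\ell$, it computes

$$
Z_0=X,\qquad U_\ell=AZ_{\ell-1}W_\ell,\qquad Z_\ell=\frac{\sigma(U_\ell)D_\ell}{\sqrt{pN}},\qquad f_S(\theta)=AZ_Ha. \tag{1}
$$

We write $F$ for the full network, which has $p=1$. Workers have $p=1/m$, where $m\ge2$ divides $N$. Since ReLU is homogeneous, other normalizations of the workers amount to rescaling the labels and the step size.

### 2.2 `subTrain`: Rounds and Outputs

In each of $T$ rounds, every hidden layer is partitioned into $m$ equal blocks. Each worker takes $\zeta$ gradient steps of size $\eta$ on $\frac12\|f_S(\theta)|_V-y\|^2$ and writes its weights back. A *schedule* is any choice of these partitions that is independent of $\theta_0$. The *uniform schedule* of `GIST` draws them independently and uniformly.

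We assess the resulting weights $\theta_T$ through two predictors:

$$
f_T^{\rm avg}=\frac1m\sum_{i=1}^m f_{S^{(i)}}(\theta_T),\qquad f_T^{\rm mrg}=m^{-H/2}F(\theta_T).
$$

The first averages the sub-GCNs of a fresh uniform partition. By convexity, its loss bounds from below the mean loss of workers receiving that partition. The second is the merged network with each mask replaced by its mean (Srivastava et al., 2014). For $H=1$ the two coincide and give the predictor analyzed by Wolfe et al.

### 2.3 Which trees express the labels?

A tree of level $0$ is a single vertex labelled by a feature $i\in[d]$. A tree of level $\ell\ge1$ is a root, said to have level $\ell$, with an ordered list of $r\ge0$ trees of level $\ell-1$ as children. Vertices of positive level are *hidden*. Let $|\tau|$ count the hidden vertices of $\tau$, and let $w(\tau)$ count all its vertices.

Let $c_r$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. In particular, $c_0=\pi^{-1/2}$, $c_1=2^{-1/2}$ and $c_2=(2\pi)^{-1/2}$. Using entrywise products and powers, define vectors in $\mathbb R^n$ by

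$$
\phi_i=AXe_i,\qquad s_\ell=\Big(\sum_{\tau\text{ of level }\ell-1}\phi_\tau^2\Big)^{1/2},\qquad \phi_\tau=c_r\,A\big(s_\ell^{1-r}\phi_{\tau_1}\cdots\phi_{\tau_r}\big),
$$

where, in the last formula, $\tau$ has level $\ell$ and children $\tau_1,\dots,\tau_r$. Expanding the matrix products shows that $\phi_\tau(v)$ is a weighted count of homomorphisms of $\tau$ into the graph, with the root placed at a neighbor of $v$.

From now on, trees have level $H$ and vectors are restricted to $V$, unless stated otherwise. Put

$$
K_j=\sum_{|\tau|=j}w(\tau)\phi_\tau\phi_\tau^\top,\qquad K=\sum_{j\ge1}K_j,\qquad \mathcal E_j=\operatorname{span}\{\phi_\tau:|\tau|\le j\}.
$$

Appendix A shows that $K$ is the tangent kernel of the full network. We treat all these matrices as operators on $\mathcal E=\operatorname{range}K$. The **tree degree** of a nonzero $y\in\mathcal E$ is

$$
k(y)=\min\{j:y\in\mathcal E_j\}.
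$$

## 3 Related Work

**Subnetwork training.** Independent subnetwork training is due to Yuan et al. (2022). The closest convergence results, by Wolfe et al. (2021) and Liao & Kyrillidis (2022), concern one hidden layer. The latter paper names multiple layers as future work. Shulgin & Richtárik (2024) identify an irreducible bias on quadratics. Deng et al. (2025) analyze random and rolling masks, obtaining stationary points of a masked objective in the nonconvex case. These results do not determine how the number of rounds depends on depth.

**Dropout in wide networks.** Schoenholz et al. (2017) argued from signal propagation that dropout limits trainable depth, and theirs is the closest earlier form of our obstruction. Xiao et al. (2020) compute the tangent kernel with dropout in the last hidden layer. Chizat et al. (2025) and Maass & Chizat (2026) show that the forward noise of dropout vanishes in certain mean-field limits. It persists in our scaling.

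**Kernels and trees.** We build on the neural tangent kernel (Jacot et al., 2018) and its graph version (Du et al., 2019). Hermite expansions of deep kernels come from Daniely et al. (2016), and their reading as branching processes from Liang & Tran-Bach (2022). Tree homomorphism counts are known to characterize color refinement (Dvořák, 2010; Dell et al., 2018). Our linearization lemmas adapt the Gaussian conditioning of Arora et al. (2019) and the sign-change count of Allen-Zhu et al. (2019). The new ingredient is a representation of workers as product sets indexed by trees, which turns round complexity into a covering problem.

## 4 Theoretical Results

The data, $H$ and $\eta$ are fixed throughout and satisfy the following.

**Assumption 1.** $A$ has nonnegative entries, no row of $AX$ is zero, $0\ne y\in\mathcal E$, and $0<\eta\le1/\lambda_{\max}(K)$.

The condition $y\in\mathcal E$ says that the full network can fit the labels in the kernel regime.

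**Theorem 1 (Limit of `GIST`).** *There is $c=c(H)>0$ with the following property. If $mT\zeta\le N^c$, then `GIST` with any schedule can be coupled to the Gaussian* tree process *of Appendix A.1 so that, with probability tending to one as $N\to\infty$, their outputs differ by at most $N^{-1/7}$. This holds simultaneously for the workers, the evaluation sub-GCNs and the full network, at all nodes and steps.*

Theorems 2 and 3 concern the tree process. Write $\mu_T^{\rm avg}$ and $\mu_T^{\rm mrg}$ for the means of its two predictors. We measure error in the kernel norm $\|v\|_*^2=v^\top K^{-1}v$, which is equivalent to the Euclidean norm on $\mathcal E$ with constants independent of $m$, $T$ and $\zeta$.

**Theorem 2 (Lower bound).** *For every schedule, all $m,T,\zeta$ and every $j\ge0$,*

$$
\begin{aligned}
\|\mu_T^{\rm avg}-y\|_*&\ge\operatorname{dist}_*(y,\mathcal E_j)-T\,m^{-j}\,\|y\|_*,\\
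\|\mu_T^{\rm mrg}-y\|_*&\ge\operatorname{dist}_*(y,\mathcal E_j)-T\,m^{-(H+j-1)/2}\,\|y\|_*.
\end{aligned}
$$

For the upper bound, put $K_{\le k}=\sum_{j\le k}K_j$ and $\gamma=1-(1-\eta\lambda_{\min}(K))^\zeta$. Note that $\gamma\ge\eta\lambda_{\min}(K)$.

**Theorem 3 (Convergence).** *The uniform schedule has the following properties.*

*(a) If $y\in\mathcal E_k$, then, with $+$ denoting the pseudoinverse,*

$$
\|\mu_T^{\rm avg}-y\|_*^2\le\frac{m^{k-1}}{2\gamma T}\;y^\top K_{\le k}^+y .
$$

*If moreover $K_{\le k}\succeq\nu K$ with $\nu>0$, then $\|\mu_T^{\rm avg}-y\|_*\le\gamma^{-1/2}e^{-\gamma\nu T/m^{k-1}}\|y\|_*$.*

*(b) For all $T$, $\ \mathbb E\|f_T^{\rm avg}-\mu_T^{\rm avg}\|_*^2\le2\dim\mathcal E/(\gamma m)$.*

*(c) On all nodes, labelled or not, $\mu_T^{\rm avg}$ converges as $T\to\infty$ to the interpolant $\sum_\tau x_\tau\phi_\tau$ of $y$ that minimizes $\sum_\tau m^{|\tau|}x_\tau^2/w(\tau)$.*

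*(d) If $\mathcal E_H=\mathcal E$, then $\mathbb E\operatorname{dist}_*(f_T^{\rm mrg}-f_T^{\rm avg},\mathcal E_{H-1})^2=O(1/m)$, uniformly in $T$ and $\zeta$.*

Combining Theorem 2 at $j=k-1$ with Theorem 3(a) gives the main result.

**Corollary (Round complexity).** *Let $k=k(y)$ and $0<\varepsilon<\operatorname{dist}_*(y,\mathcal E_{k-1})$. Under the uniform schedule, the least $T$ with $\|\mu_T^{\rm avg}-y\|_*\le\varepsilon$ is*

$$
\Theta\big(m^{k-1}\big),
$$

*with constants independent of $m$ and $\zeta$. No schedule achieves a smaller order.*

By Theorems 1 and 3(b), as $m\to\infty$ the actual averaged predictor concentrates at $\mu_T^{\rm avg}$. The same law therefore governs finite networks of width polynomial in $m^k\zeta$.

**Removing the barrier.** Let $q$ be a multiple of $m$ that divides $N$. Split each hidden layer into $q$ equal groups. The groups with a common index across layers form a *tower*. Call $W_1,a$ the outer weights and $W_2,\dots,W_H$ the middle weights. We modify `GIST` in three ways.

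1. Initialize the middle weights $W_\ell^0$ as $\mathcal N(0,q)$ within towers and as $0$ between towers. All weights remain trainable.
2. In each round, deal the towers uniformly at random, $q/m$ to each worker. A worker outputs $m$ times the network (1) with its own masks, normalization $1/\sqrt N$, and middle weights $W_\ell^0+m(W_\ell-W_\ell^0)$. Its step size is $\eta/m$ for outer weights and $\eta/m^2$ for the middle parameters $W_\ell$.
3. The server adds the outer updates, and $m$ times the middle updates.

Workers still hold $(N/m)\times(N/m)$ matrices and do not communicate within a round.

**Theorem 4 (Full-speed training).** *Fix $m,T,\zeta$. Let $N\to\infty$ and then $q\to\infty$. For the modified method, in probability,*

$$
F(\theta_T)-y=(I-\eta K)^{\zeta T}\big(F(\theta_0)-y\big)+o(1).
$$

This is the limiting trajectory of $\zeta T$ gradient steps on the densely initialized full network.

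Appendix A contains the proofs, which have four main steps.

1. The kernel between two sub-GCNs weights each tree by the product of their overlaps at its hidden vertices.
2. In $T$ rounds, the workers cover at most a fraction $Tm^{1-|\tau|}$ of the placements of $\tau$ on neurons. With a bound on the distance travelled, this gives Theorem 2.
3. For uniform partitions, the process reduces to a linear recursion with kernel $\sum_jm^{-j}K_j$.
4. Towers keep the initial signals intact when the network is split.

**Discussion.** A weight is visited once in $m$ rounds, but a path through $H$ hidden neurons lies inside one worker only once in $m^{H-1}$ rounds. Section 5 shows that such paths are generically needed.

For $H\ge2$ and fixed $\zeta$, count only products with hidden-to-hidden matrices. A round then takes parallel time proportional to $m^{-2}$, so training takes time $\Theta(m^{H-3})$. In this measure, adding workers helps at $L=3$, gives no gain at $L=4$, and slows training for $L\ge5$.

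Wolfe et al. suggested that `GIST` acts as a regularizer and left its analysis open. Theorem 3(c) identifies the regularizer in the kernel regime: each hidden vertex multiplies a tree's penalty by $m$.

## 5 Examples

We evaluate the tree degree in two settings.

### 5.1 Generic Labels

The hypotheses below are among those used in the two-layer analysis of Wolfe et al.

**Proposition 5.** *If $A$ is invertible and the rows of $AX$ are pairwise non-parallel, then $\mathcal E_H=\mathbb R^V$ and $\dim\mathcal E_{H-1}<4^{H-1}$.*

Thus, when $|V|\ge4^{H-1}$, almost every label vector has tree degree $H$ and needs $\Theta(m^{H-1})$ rounds. By Theorems 2 and 3(d), the merged network obeys the same law for large $m$, modulo the subspace $\mathcal E_{H-1}$.

On a large graph, the slow component is nearly all of a typical label vector. For $y\sim\mathcal N(0,K)$, the vector $K^{-1/2}y$ is isotropic, so

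$$
\mathbb E\,\frac{\operatorname{dist}_*(y,\mathcal E_{H-1})^2}{\|y\|_*^2}\ge1-\frac{4^{H-1}}{|V|}.
$$

Wolfe et al. report that eight workers cost GraphSAGE $0.63$, $1.93$ and $3.57$ points of F1 on Reddit at $L=2,3,4$. This trend agrees with our result, although those experiments lie outside its hypotheses.

### 5.2 Labels That Need Every Layer

When different neighborhoods share the same first-layer features, branching trees can become necessary.

**Proposition 6.** *For every $H$ there are an undirected graph, features and labels $y\in\{\pm1\}^V$ with the following properties. With $A$ the normalized adjacency matrix with self-loops, the data satisfy Assumption 1, $k(y)=2^H-1$, and every schedule has*

$$
\|\mu_T^{\rm avg}-y\|_*\ge\big(1-T\,m^{2-2^H}\big)\|y\|_* .
$$

With three hidden layers and eight workers, halving this error takes at least $8^6/2=131{,}072$ rounds, however long each worker trains locally.

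## 6 Conclusion

Under standard initialization, the round complexity of `GIST` is set by the smallest trees that express the labels. Local steps and partition schedules cannot change the exponent, while a tower initialization with rescaled updates removes it.

Our results concern full-batch training with squared loss in the kernel regime. We do not track how the required width depends on the graph. The lower bound uses the write-back rule of `GIST`; a server that amplifies updates is constrained only by the trade-off (4) below between rounds and distance travelled. The round complexity under feature learning remains open.

## References

- Allen-Zhu, Li, Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- Arora, Du, Hu, Li, Salakhutdinov, Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
- Chizat, Marion, Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554, 2025.
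- Daniely, Frostig, Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
- Dell, Grohe, Rattan. Lovász meets Weisfeiler and Leman. ICALP, 2018.
- Deng, Qiao, Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132, 2025.
- Du, Hou, Póczos, Salakhutdinov, Wang, Xu. Graph neural tangent kernel. NeurIPS, 2019.
- Dvořák. On recognizing graphs by numbers of homomorphisms. J. Graph Theory, 2010.
- Jacot, Gabriel, Hongler. Neural tangent kernel. NeurIPS, 2018.
- Kipf, Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.
- Liang, Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. JASA, 2022.
- Liao, Kyrillidis. On the convergence of shallow neural network training with randomly masked neurons. TMLR, 2022.
- Maass, Chizat. Dropout and random gradient masking are asymptotically equivalent in large ResNets. arXiv:2607.16761, 2026.
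- Schoenholz, Gilmer, Ganguli, Sohl-Dickstein. Deep information propagation. ICLR, 2017.
- Shulgin, Richtárik. Towards a better theoretical understanding of independent subnetwork training. ICML, 2024.
- Srivastava, Hinton, Krizhevsky, Sutskever, Salakhutdinov. Dropout. JMLR, 2014.
- Wolfe, Yang, Liao, Chowdhury, Dun, Bayer, Segarra, Kyrillidis. GIST: Distributed training for large-scale graph convolutional networks. arXiv:2102.10424, 2021.
- Xiao, Pennington, Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.
- Yuan, Wolfe, Dun, Tang, Kyrillidis, Jermaine. Distributed learning of deep neural networks using independent subnet training. arXiv:1910.02120; PVLDB, 2022.

## Appendix A: Theoretical Results

In A.1, A.2 and A.7, outputs range over all $n$ nodes and residuals are set to zero outside $V$.

### A.1 Formulation of the Tree Process

We represent each sub-GCN $S$ of density $p$ by events $\tilde S_1,\dots,\tilde S_H$ of probability $p$ in a finite probability space $\Omega$. We require that, for all pairs of sub-GCNs,

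$$
\mathbb P(\tilde S_\ell\cap\tilde S'_\ell)=|S_\ell\cap S'_\ell|/N+O(N^{-1/2}\log N). \tag{2}
$$

An arbitrary schedule, after conditioning on it, represents itself on $\Omega=[N]$. A fresh uniform partition is represented by adjoining to $\Omega$ an independent uniform coordinate in $[m]$. Then (2) holds with probability tending to one, by Hoeffding's inequality for sampling without replacement. For the uniform schedule we take $\Omega=[m]^{T+1}$, with one coordinate per round and one for evaluation.

Let $\mathcal H=\bigoplus_\tau L^2(\Omega^{|\tau|})$, with one copy of $\Omega$ for each hidden vertex of $\tau$. Define the unit vector

$$
\psi_S^\tau(\omega)=p^{-|\tau|/2}\prod_{x\text{ hidden}}\mathbf 1\{\omega_x\in\tilde S_{\operatorname{level}(x)}\}.
$$

For the full network this is the constant function $1$. For two sub-GCNs put $\rho_\ell=\mathbb P(\tilde S_\ell\cap\tilde S_\ell')/\sqrt{pp'}$. Then

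$$
\langle\psi_S^\tau,\psi_{S'}^\tau\rangle=\rho^\tau:=\prod_{x\text{ hidden}}\rho_{\operatorname{level}(x)}.
$$

Let $\xi_\tau$ be independent standard Gaussian vectors in the summands of $\mathcal H$, and set

$$
\Psi_Su=\sum_\tau\sqrt{w(\tau)}\,\langle\psi_S^\tau,u_\tau\rangle\,\phi_\tau,\qquad g_S=\sum_\tau\langle\psi_S^\tau,\xi_\tau\rangle\,\phi_\tau .
$$

The **tree process** has a state $u\in\mathcal H$, initially $0$. The output of $S$ is $g_S+\Psi_Su$. The workers act in turn, and a local step of $S$ is

$$
u\leftarrow u+\eta\,\Psi_S^*(y-g_S-\Psi_Su).
$$

The process is linear in $(y,\xi)$, so its mean is the run with $\xi=0$.

On $V$ we have $\Psi_S\Psi_S^*=K$. Hence $\zeta$ local steps give

$$
u\leftarrow u+\Psi_S^*M(y-g_S-\Psi_Su),\qquad M=K^{-1}\big(I-(I-\eta K)^\zeta\big). \tag{3}
$$

The matrix $M$ commutes with $K$ and satisfies $\gamma K^{-1}\preceq M\preceq K^{-1}$.

### A.2 Properties of the Initialization and Proof of Theorem 1

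Let $\kappa(z)=\sum_rc_r^2z^r$. For standard Gaussians $u,u'$ with correlation $z$,

$$
\mathbb E\,\sigma(u)\sigma(u')=\kappa(z),\qquad \mathbb E\,\sigma'(u)\sigma'(u')=\kappa'(z)=1-\frac{\arccos z}{\pi}
$$

(Daniely et al., 2016). In particular $\kappa(1)=\kappa'(1)=1$, $\kappa$ is Lipschitz, and $\kappa'$ is $\frac12$-Hölder.

For $\rho\in[0,1]^H$, define, with sums over trees of level $\ell-1$,

$$
\Sigma_\ell=\sum_\tau\rho^\tau\phi_\tau\phi_\tau^\top,\qquad \Theta_\ell=\sum_\tau w(\tau)\rho^\tau\phi_\tau\phi_\tau^\top,\qquad (R_\ell)_{vv'}=\frac{(\Sigma_\ell)_{vv'}}{s_\ell(v)s_\ell(v')}.
$$

Thus $\Psi_S\Psi_{S'}^*=\Theta_{H+1}$ and $\operatorname{Cov}(g_S,g_{S'})=\Sigma_{H+1}$.

**Lemma 1.** *Each $s_\ell$ is positive, these series converge absolutely, $\Theta_1=\Sigma_1$, and, with $\kappa$ and $\kappa'$ applied entrywise,*

$$
\Sigma_{\ell+1}=\rho_\ell A\big[s_\ell s_\ell^\top\odot\kappa(R_\ell)\big]A^\top,\qquad 
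\Theta_{\ell+1}=\Sigma_{\ell+1}+\rho_\ell A\big[\kappa'(R_\ell)\odot\Theta_\ell\big]A^\top .
$$

Put $\Lambda=N^c\ge mT\zeta$. We write $O^*(x)$ for a quantity of Frobenius norm at most $\Lambda^Cx$, simultaneously for all sub-GCNs, nodes and steps, with probability tending to one. The exponent $C$ depends only on $H$, and $c$ is chosen small at the end. Powers of $\Lambda$ absorb data-dependent constants, logarithms, and union bounds over pairs of sub-GCNs.

For an output node $v$ of a network (1), define the backward signals by

$$
\Delta_{H+1}=e_v,\qquad W_{H+1}=a,\qquad Y_\ell=A^\top\Delta_{\ell+1}W_{\ell+1}^\top,\qquad \Delta_\ell=\frac{(Y_\ell\odot\sigma'(U_\ell))D_\ell}{\sqrt{pN}},
$$

with $\sigma'(0)=0$. The gradient with respect to $W_\ell$ is $(AZ_{\ell-1})^\top\Delta_\ell$. Let $J_S$ be the Jacobian at $\theta_0$.

Call the network *regular* if, at $\theta_0$, the following hold.

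1. $\|W_\ell\|_{\rm op}=O^*(\sqrt N)$ and $Z_\ell,\Delta_\ell=O^*(1)$.
2. At most $O^*(N^{2/3})$ entries in the active columns of $U_\ell$ have absolute value at most $N^{-1/3}$.
3. $Y_\ell=\tilde Y_\ell+O^*(1)$, where the largest entry of $\tilde Y_\ell$ is $O^*(1)$ in absolute value.

**Lemma 2.** *All sub-GCNs under consideration are regular, and $J_SJ_{S'}^\top=\Psi_S\Psi_{S'}^*+O^*(N^{-1/4})$. The Gram matrices of their forward and backward signals are within $O^*(N^{-1/4})$ of deterministic functions of $\rho$. There is a coupling with $f_S(\theta_0)=g_S+O^*(N^{-1/4})$.*

**Lemma 3.** *Consider a regular network (1), with any masks and any $p\in[1/m,1]$. Uniformly over $\|\theta-\theta_0\|=O^*(1)$, its Jacobian is $J_S+O^*(N^{-1/6})$, and*

$$
f_S(\theta)=f_S(\theta_0)+J_S(\theta-\theta_0)+O^*(N^{-1/6}).
$$

*Proof of Theorem 1.* The workers of a round read and write disjoint weights, so they may be run in turn. There are then at most $\Lambda$ steps.

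Each step of the tree process is a nonexpansive affine map that moves $0$ by $O^*(1)$. Hence all states and residuals are $O^*(1)$, and $u=\sum_S\Psi_S^*\alpha_S$, where the accumulated coefficients satisfy $\alpha_S=O^*(1)$. Put $\hat\theta=\theta_0+\sum_SJ_S^\top\alpha_S$.

Let $\mathcal L_S$ be the gradient step for the linearization of $f_S$ at $\theta_0$. It is nonexpansive, because Lemma 2 gives $\eta\|(J_SJ_S^\top)_{VV}\|_{\rm op}\le2$. By Lemma 2, each step of $\hat\theta$ agrees with $\mathcal L_S$ up to $O^*(N^{-1/4})$. By Lemma 3, each true step agrees with $\mathcal L_S$ up to $O^*(N^{-1/6})$, as long as $\|\theta-\hat\theta\|\le1$.

Summing these errors gives $\theta-\hat\theta=O^*(N^{-1/6})$ at every step, by induction. Lemmas 2 and 3 give the same bound for the outputs. It remains to choose $c$ so that $\Lambda^CN^{-1/6}\le N^{-1/7}$. ∎

### A.3 Local Training Progress and Proof of Theorem 2

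Set $\xi=0$. We first bound the distance travelled. In (3), put $v=\Psi_Su$ and let $u'$ be the new state. Since $MKM\preceq M$,

$$
\begin{aligned}
\|u'\|^2&\le\|u\|^2+2v^\top M(y-v)+(y-v)^\top M(y-v)\\
&=\|u\|^2+y^\top My-v^\top Mv\le\|u\|^2+\|y\|_*^2 .
\end{aligned}
$$

After $T$ rounds, therefore, $\|u\|^2\le mT\|y\|_*^2$.

Next, $u_\tau$ is a linear combination of the vectors $\psi_S^\tau$ of $mT$ workers. Each is supported on a set of measure $m^{-|\tau|}$. Cauchy–Schwarz on the union of these sets gives

$$
|\langle1,u_\tau\rangle|\le(Tm^{1-|\tau|})^{1/2}\|u_\tau\|.
$$

By duality, $\operatorname{dist}_*(v,\mathcal E_j)$ is the maximum of $x^\top v$ over $x\perp\mathcal E_j$ with $x^\top Kx\le1$. For such an $x$,

$$
x^\top\Psi_Fu=\sum_{|\tau|>j}\sqrt{w(\tau)}\,(x^\top\phi_\tau)\,\langle1,u_\tau\rangle,\qquad \sum_\tau w(\tau)(x^\top\phi_\tau)^2\le1 .
$$

A second application of Cauchy–Schwarz yields

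$$
\operatorname{dist}_*(\Psi_Fu,\mathcal E_j)\le(Tm^{-j})^{1/2}\,\|u\|. \tag{4}
$$

This holds for every $u$ in the span of the workers' gradients. Multiplying by $m^{-H/2}$ and using the bound on $\|u\|$ gives

$$
\operatorname{dist}_*(\mu_T^{\rm mrg},\mathcal E_j)\le Tm^{-(H+j-1)/2}\|y\|_*.
$$

For an evaluation sub-GCN $S$, the function $u_\tau$ does not depend on the adjoined coordinates. Thus $\langle\psi_S^\tau,u_\tau\rangle=m^{-|\tau|/2}\langle1,u_\tau\rangle$, and (4) holds for $\Psi_S$ with an extra factor $m^{-(j+1)/2}$. Hence

$$
\operatorname{dist}_*(\mu_T^{\rm avg},\mathcal E_j)\le Tm^{-j}\|y\|_*.
$$

The triangle inequality gives both claims. ∎

### A.4 Convergence: Proof of Theorem 3

For the uniform schedule, $\rho_\ell=0$ for distinct workers of one round, and $\rho_\ell=1/m$ for workers of different rounds. Between a worker and the full network, $\rho_\ell=m^{-1/2}$. The corresponding kernels are $0$,

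$$
Q=\sum_jm^{-j}K_j,\qquad\text{and}\qquad P=\sum_jm^{-j/2}K_j .
$$

Let $\beta_t$ be the sum of the coefficients $M(y-g_S-\Psi_Su)$ in (3) over all workers before round $t$. Let $\bar g_t$ be the average of $g_S$ over round $t$, where the evaluation partition counts as round $T$. Then $\beta_0=0$ and

$$
f_t^{\rm avg}=\bar g_t+Q\beta_t,\qquad \beta_{t+1}=\beta_t+mM(y-f_t^{\rm avg}),\qquad f_t^{\rm mrg}=m^{-H/2}(g_F+P\beta_t). \tag{5}
$$

The average of the $\psi_S^\tau$ over one round has squared norm $1/m$ and mean $m^{-|\tau|/2}$. Its centered parts in different rounds are independent functions on $\Omega^{|\tau|}$, hence orthogonal. Therefore $\bar g_t=h+h_t$, where $h,h_0,h_1,\dots$ are independent centered Gaussians. Each has covariance at most $K/m$, since $w(\tau)\ge1$.

Put $B=mM^{1/2}QM^{1/2}$. Since $0\prec mQ\preceq K$ on $\mathcal E$, we have $0\prec B\preceq I$. With $r_t=M^{1/2}(h+Q\beta_t-y)$, equation (5) becomes

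$$
r_{t+1}=(I-B)r_t-BM^{1/2}h_t,\qquad M^{1/2}(f_t^{\rm avg}-y)=r_t+M^{1/2}h_t . \tag{6}
$$

*Part (a).* Taking means gives $M^{1/2}(\mu_T^{\rm avg}-y)=-(I-B)^TM^{1/2}y$. On $[0,1]$ we have $\lambda(1-\lambda)^{2T}\le1/(2T)$, so

$$
\gamma\|\mu_T^{\rm avg}-y\|_*^2\le\|(I-B)^TM^{1/2}y\|^2\le\frac{y^\top M^{1/2}B^{-1}M^{1/2}y}{2T}=\frac{y^\top Q^{-1}y}{2mT}.
$$

Since $Q\succeq m^{-k}K_{\le k}$ and $y\in\operatorname{range}K_{\le k}$,

$$
y^\top Q^{-1}y=\sup_x\,(2x^\top y-x^\top Qx)\le m^k\,y^\top K_{\le k}^+y.
$$

This proves the first bound. If $K_{\le k}\succeq\nu K$, then $B\succeq\gamma\nu m^{1-k}I$, which gives the second.

*Part (b).* The vectors $r_0$ and $M^{1/2}h_t$ have covariance at most $I/m$. Since $(I-B)^2+B^2\preceq I$, induction in (6) gives $\operatorname{Cov}(r_t)\preceq I/m$. Hence $\operatorname{Cov}(M^{1/2}f_T^{\rm avg})\preceq2I/m$. Take traces and use $M\succeq\gamma K^{-1}$.

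*Part (c).* By (a), $\mathbb E\beta_T\to Q^{-1}y$. At any node, the mean output therefore tends to $\sum_\tau x_\tau\phi_\tau$ with

$$
x_\tau=w(\tau)\,m^{-|\tau|}\,(\phi_\tau|_V)^\top Q^{-1}y .
$$

These coefficients interpolate $y$ and satisfy the Lagrange condition of the stated strictly convex problem.

*Part (d).* By (5),

$$
f_T^{\rm mrg}-f_T^{\rm avg}=m^{-H/2}g_F-\bar g_T+\sum_j\big(m^{-(H+j)/2}-m^{-j}\big)K_j\beta_T .
$$

The first two terms have second moment $O(1/m)$. In the sum, the terms with $j<H$ lie in $\mathcal E_{H-1}$, and the term $j=H$ vanishes. The remaining terms together have norm $O(m^{-H-1/2})\|\beta_T\|$.

By (6), $\mathbb E\|Q\beta_T\|^2=O(1)$. Since $Q\succeq m^{-H}K_{\le H}$ and $K_{\le H}$ is invertible on $\mathcal E$, we get $\mathbb E\|\beta_T\|^2=O(m^{2H})$. The claim follows. ∎

### A.5 Tree Degrees

*Proof of Proposition 5.* Write the vector of a level-1 tree as $\phi_\tau=A\chi_\tau$, with $\chi_\tau=c_rs_1^{1-r}\phi_{\tau_1}\cdots\phi_{\tau_r}$. The Hermite expansion gives

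$$
\sum_\tau\chi_\tau\chi_\tau^\top=\mathbb E_{z\sim\mathcal N(0,I)}\big[\sigma(AXz)\sigma(AXz)^\top\big].
$$

The functions $z\mapsto\sigma((AXz)_v)$ fail to be differentiable on distinct hyperplanes, so they are linearly independent. This matrix is therefore positive definite, and the $\chi_\tau$ span $\mathbb R^n$.

Attach a path of $H-1$ further hidden vertices above $\tau$. The resulting tree has size $H$ and vector $c_1^{H-1}A^H\chi_\tau$. Since $A$ is invertible, these vectors span $\mathbb R^n$, and so $\mathcal E_H=\mathbb R^V$.

A labelled vertex has $H$ hidden ancestors, so trees of size less than $H$ carry no labels. There are at most $4^{j-1}$ ordered rooted trees on $j$ vertices. Summing over $j<H$ gives the dimension bound. ∎

*Proof of Proposition 6.* Take a complete binary tree with leaves $1,\dots,2^H$, and attach an extra node to its root. The graph consists of one copy for each $b\in\{\pm1\}^{2^H}$. In copy $b$, leaf $i$ has feature vector $b_ie_i$, and every other node has an additional basis vector $e_0$. Let $V$ consist of the extra nodes $v_b$, with labels $y(v_b)=\prod_ib_i$. Every row of $AX$ has a positive $e_0$-coordinate.

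Let $n_i(\tau)$ count the vertices of $\tau$ labelled $i$. By induction on the level, $s_\ell$ is the same in every copy, and $\phi_\tau$ depends on the copy only through the factor $\prod_ib_i^{n_i(\tau)}$. Thus $\phi_\tau|_V$ is a multiple of a character of the cube, and $K$ is diagonal in the character basis.

Suppose $\phi_\tau|_V$ is a nonzero multiple of $y$. Then every label $i\ge1$ occurs in $\tau$, and some homomorphism contributes a nonzero term. That homomorphism sends each vertex labelled $i$ to leaf $i$. This leaf is at distance exactly $H+1$ from $v_b$, so the $H$ hidden ancestors must map onto the interior of the geodesic. Each of the $2^H-1$ internal nodes of the binary tree is therefore the image of a hidden vertex, and $|\tau|\ge2^H-1$.

Conversely, let $\tau$ be the complete binary tree with its natural labels. Since $c_2>0$, all its homomorphisms have nonnegative weight on the copy $b=(1,\dots,1)$, and the natural one has positive weight. So $\phi_\tau|_V$ is a positive multiple of $y$.

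Hence $k(y)=2^H-1$. The space $\mathcal E_{2^H-2}$ is spanned by other characters, so its distance from $y$ is $\|y\|_*$. Theorem 2 completes the proof. ∎

### A.6 Towers: Proof of Theorem 4

Fix $q$ and let $N\to\infty$. At $\theta_0$ the towers do not interact. Each is a standard network of width $N/q$, and $F$ is their sum divided by $\sqrt q$. Lemma 2, applied to each tower, shows that the full network and the workers' underlying networks are regular. By Lemma 3 and induction over the finitely many steps, we may replace them by their linearizations, with error $o(1)$ in probability.

Let $J$ be the Jacobian of $F$ at $\theta_0$. Split $K=K_{\rm out}+K_{\rm mid}$ into the contributions of the outer and middle weights. By Lemma 2, each tower contributes asymptotically a fraction $1/q$ of every forward and backward Gram matrix of a hidden layer.

A middle layer contributes a product of two such Gram matrices, while an outer layer involves one. Hence the weights inside a fraction $\pi$ of the towers contribute $\pi K_{\rm out}$ and $\pi^2K_{\rm mid}$ to $JJ^\top$.

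A worker's Jacobian equals $mJ$ on its outer weights and $m^2J$ on its middle weights. With the prescribed step sizes, a local step with residual $r$ is $\eta J^\top r$, restricted to the worker's weights. It changes the worker's output by

$$
\eta\big(m\cdot m^{-1}K_{\rm out}+m^2\cdot m^{-2}K_{\rm mid}\big)r=\eta Kr .
$$

So the total update of worker $S$ in round $t$ is the restriction of $J^\top\alpha_S$, with $\alpha_S=M(y-f_S(\theta_t))$.

After the server's rescaling, this update changes $F$ by

$$
\big(m^{-1}K_{\rm out}+m\cdot m^{-2}K_{\rm mid}\big)\alpha_S=K\alpha_S/m .
$$

If a later worker shares a fraction $\pi$ of all towers with $S$, its output changes by $(m\pi K_{\rm out}+m^3\pi^2K_{\rm mid})\alpha_S$. As $q\to\infty$, $\pi\to m^{-2}$ in probability, so this matrix also tends to $K/m$. The coefficients $\alpha_S$ stay tight, since the limiting law of each worker's initial output does not depend on $q$.

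At $\theta_0$, the workers of any round average exactly to $F(\theta_0)$. By the preceding paragraph, the workers of round $t$ therefore average to $F(\theta_t)+o(1)$ at $\theta_t$. Summing their updates gives

$$
F(\theta_{t+1})=F(\theta_t)+KM\big(y-F(\theta_t)\big)+o(1).
$$

Since $KM=I-(I-\eta K)^\zeta$, the theorem follows. ∎

### A.7 Proof of Lemmas

*Proof of Lemma 1.* Assumption 1 gives $s_1>0$ and implies that $A$ has no zero row. The childless tree then gives $s_{\ell+1}\ge c_0As_\ell>0$.

Expand $s_\ell s_\ell^\top\odot\kappa(R_\ell)=\sum_rc_r^2(s_\ell s_\ell^\top)^{1-r}\odot\Sigma_\ell^r$, with entrywise powers. The $r$-th power is a sum over ordered $r$-tuples of trees, which gives the first identity. Expanding $\kappa'(R_\ell)\odot\Theta_\ell$ gives the same terms with weights $\sum_iw(\tau_i)=w(\tau)-1$, which gives the second.

Absolute convergence follows by induction from $\sum_\tau|\phi_\tau(v)\phi_\tau(v')|\le s_\ell(v)s_\ell(v')$ and $\kappa(1)=\kappa'(1)=1$. ∎

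*Proof of Lemma 2.* Primes on signals refer to a second sub-GCN $S'$ and output node $v'$.

**Forward pass.** Put $\hat\Sigma_\ell=AZ_{\ell-1}Z_{\ell-1}'^\top A^\top$. We claim that $\hat\Sigma_\ell=\Sigma_\ell+O^*(N^{-1/2})$. This is exact for $\ell=1$.

Given $W_1,\dots,W_{\ell-1}$, the columns of $U_\ell$, stacked over all sub-GCNs, are i.i.d. centered Gaussians with covariance blocks $\hat\Sigma_\ell$. By induction, their variances are bounded above and away from zero. Each entry of $Z_\ell Z_\ell'^\top$ is a sum of $|S_\ell\cap S'_\ell|$ conditionally i.i.d. terms, divided by $N\sqrt{pp'}$. Chebyshev's inequality, (2), the Lipschitz continuity of $\kappa$ and Lemma 1 prove the claim for $\ell+1$.

The same argument, with the Hölder continuity of $\kappa'$, gives

$$
\frac{\sigma'(U_\ell)D_\ell D_\ell'\sigma'(U_\ell')^\top}{N\sqrt{pp'}}=\rho_\ell\,\kappa'(R_\ell)+O^*(N^{-1/4}). \tag{7}
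$$

The lower bound on the variances and Markov's inequality give condition 2 of regularity.

Given $W_1,\dots,W_H$, the initial outputs are jointly Gaussian with covariance blocks $\hat\Sigma_{H+1}$. For positive semidefinite matrices, $\|C_1^{1/2}-C_2^{1/2}\|_{\rm op}\le\|C_1-C_2\|_{\rm op}^{1/2}$. This yields the stated coupling.

**Backward pass.** Gaussian matrices satisfy $\|W_\ell\|_{\rm op}=O^*(\sqrt N)$. By the backward recursion, each row of $\Delta_\ell$ with $\ell\le H$ therefore has the form $a^\top\Gamma$, where $\Gamma$ depends only on $W_1,\dots,W_H$ and $\|\Gamma\|_{\rm op}=O^*(N^{-1/2})$. In particular $\Delta_\ell=O^*(1)$, which completes condition 1.

Fix $\ell<H$ and write $W=W_{\ell+1}$. Let $\Pi$ project onto the span of the rows of all the matrices $Z_\ell$. It has rank $O^*(1)$ and is independent of $W$. With $W^\circ$ an independent copy of $W$, put

$$
\tilde W=(I-\Pi)W+\Pi W^\circ .
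$$

Let $\mathcal F$ be generated by $\Pi W$ and all weights other than $W$. Then $\tilde W$ is standard Gaussian and independent of $\mathcal F$. Since $Z_\ell W=Z_\ell\Pi W$, all preactivations and all $\Delta_{\ell+1}$ are $\mathcal F$-measurable. Now

$$
Y_\ell=\tilde Y_\ell+A^\top\Delta_{\ell+1}(W-W^\circ)^\top\Pi,\qquad \tilde Y_\ell=A^\top\Delta_{\ell+1}\tilde W^\top .
$$

We have $\Pi(W-W^\circ)=O^*(\sqrt N)$. Averaging over $a$ alone gives

$$
\mathbb E_a\|a^\top\Gamma(W-W^\circ)^\top\Pi\|^2=\|\Gamma(W-W^\circ)^\top\Pi\|_F^2=O^*(1).
$$

Thus $Y_\ell=\tilde Y_\ell+O^*(1)$. For $\ell=H$, take $\tilde Y_H=Y_H$ and let $\mathcal F$ be generated by $W_1,\dots,W_H$.

In both cases, given $\mathcal F$, the stacked columns of $\tilde Y_\ell$ are i.i.d. centered Gaussians with covariance blocks $A^\top\Delta_{\ell+1}\Delta_{\ell+1}'^\top A$. Gaussian tails give condition 3. Chebyshev's inequality and (7) give

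$$
\Delta_\ell\Delta_\ell'^\top=\rho_\ell\,\kappa'(R_\ell)\odot\big(A^\top\Delta_{\ell+1}\Delta_{\ell+1}'^\top A\big)+O^*(N^{-1/4}). \tag{8}
$$

**The kernel.** The gradient formula gives

$$
(J_SJ_{S'}^\top)_{vv'}=\sum_{\ell=1}^{H+1}\langle\hat\Sigma_\ell,\Delta_\ell\Delta_\ell'^\top\rangle_F .
$$

The linear map in (8) is the adjoint of $\mathcal T_\ell(C)=\rho_\ell A[\kappa'(R_\ell)\odot C]A^\top$. Since $\Delta_{H+1}\Delta_{H+1}'^\top=e_ve_{v'}^\top$, we obtain

$$
J_SJ_{S'}^\top=\sum_{\ell=1}^{H+1}\mathcal T_H\cdots\mathcal T_\ell(\Sigma_\ell)+O^*(N^{-1/4}),
$$

where the empty product is the identity. By Lemma 1 the sum equals $\Theta_{H+1}=\Psi_S\Psi_{S'}^*$. ∎

*Proof of Lemma 3.* Let $\delta$ denote the change from $\theta_0$ to $\theta$. We have $\delta U_1=O^*(1)$ and

$$
\delta U_{\ell+1}=A\,\delta Z_\ell\,W_{\ell+1}+A(Z_\ell+\delta Z_\ell)\,\delta W_{\ell+1}.
$$

Since $\sigma$ is Lipschitz, induction gives $\delta U_\ell=O^*(1)$ and $\delta Z_\ell=O^*(N^{-1/2})$.

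At most $O^*(N^{2/3})$ entries of $U_\ell$ therefore move by more than $N^{-1/3}$. With condition 2, this shows that $\sigma'(U_\ell)$ changes in at most $O^*(N^{2/3})$ active entries. Condition 3 then gives

$$
\big(Y_\ell\odot\delta[\sigma'(U_\ell)]\big)D_\ell=O^*(N^{1/3}).
$$

We now induct downward from $\delta Y_H=O^*(1)$. If $\delta Y_\ell=O^*(N^{1/3})$, the last display gives $\delta\Delta_\ell=O^*(N^{-1/6})$. In turn,

$$
\delta Y_{\ell-1}=A^\top\delta\Delta_\ell\,W_\ell^\top+A^\top(\Delta_\ell+\delta\Delta_\ell)\,\delta W_\ell^\top=O^*(N^{1/3}).
$$

Hence each gradient $(AZ_{\ell-1})^\top\Delta_\ell$ changes by $O^*(N^{-1/6})$.

Given regularity, these estimates are deterministic, so they hold uniformly over the ball. Along a segment the chain rule with $\sigma'(0)=0$ holds almost everywhere. Integrating it from $\theta_0$ to $\theta$ gives the estimate for $f_S(\theta)$. ∎
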